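# Efficient Free Component Analysis: Exact Limits & an Algorithm that Attains Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free component analysis (FCA) recovers large matrices from their linear mixtures. We determine how accurately this can be done when the sources are independent and orthogonally invariant, in both the self-adjoint and the rectangular setting. The minimax variance of the leakage of source $j$ into the estimate of source $i$ is asymptotically $1/(d(\Phi_i-1/\Phi_j))$. Here $d$ is the number of free entries of a matrix and $\Phi_i$ is the free Fisher information of the spectral histogram of source $i$. The formula holds, with its constant, at every resolution down to a polylogarithmic number of eigenvalues per bin. It gives the rate $1/N$ for regular spectra and polynomially faster rates for singular ones. A single polynomial-time algorithm, which is told nothing about the spectra, attains the bound at all resolutions at once.

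## 1 Introduction

Suppose we observe one realization of the matrices

$$Z_i=\sum_{j=1}^s A_{ij}X_j,\qquad i=1,\dots,s, \tag{1}$$

where the invertible matrix $A$ and the sources $X_j$ are unknown and each source has $N$ rows. Wu and Nadakuditi (2019) introduced FCA to unmix them. Their method replaces the kurtosis and entropy used in independent component analysis (ICA) by the free counterparts.

### 1.1 From identifiability to accuracy

The recovery guarantees of Wu and Nadakuditi concern exactly free variables, that is, $N=\infty$. Their simulations suggest that the error at finite $N$ decays like $1/N$, and that free entropy does better than free kurtosis. In their Section 4 they ask for a theory of statistical efficiency, for an efficient estimator, and for an algorithm that provably converges. This paper supplies all three for invariant sources with bounded spectra.

### 1.2 Known result: Fisher information sets the accuracy of ICA

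Consider ICA with $d$ samples of unit-variance sources whose smooth densities have Fisher informations $J_i$. The best asymptotic variance for the leakage of source $j$ into source $i$ is $1/(d(J_i-1/J_j))$ (Pham and Garat, 1997; Amari and Cardoso, 1997). Chen and Bickel (2006) attain it without knowing the densities.

This theory does not apply to (1). There is only one sample, and a source with a given spectrum has no density.

### 1.3 Our main finding: free Fisher information sets the accuracy of FCA

Describe the spectrum of each source by a histogram, and let $\Phi_i$ be the free Fisher information of that histogram. We prove that the optimal variance of the leakage is

$$v_{ij}=\frac{1}{d\,(\Phi_i-1/\Phi_j)}. \tag{2}$$

Theorem 4 shows that no estimator does better, even one that knows the histograms. Theorem 5 shows that Algorithm 2 attains (2) without knowing them.

**Table 1: The ingredients of (2).** Here $\rho$ is the spectral density, symmetrized in the rectangular case.

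| | self-adjoint FCA | rectangular FCA, $c=N/M$ |
|---|---|---|
| $d$ | $\sim N^2/2$ | $NM$ |
| $\Phi$ | $\frac{4\pi^2}{3}\int\rho^3$ | $\frac{4\pi^2c^2}{3}\int\rho^3+(1-c)^2\int x^{-2}\rho$ |
| error when $\Phi$ is bounded | $N^{-1}$ | $N^{-1}$ |
| error for the spectrum $(a/N)^\alpha$, up to logarithms | $N^{1/2-\alpha}$, $\alpha>3/2$ | $N^{-1/2-\alpha}$, $\alpha>1/2$ |

### 1.4 Insight: one formula covers every resolution

The histograms may change with $N$. Their bins may have very different lengths and need hold only $(\log N)^{C}$ eigenvalues each. So $\Phi_i$ can diverge like any power of $N$, as it does for power-law and Cantor spectra. Even then the error is asymptotically Gaussian and (2) has the right constant.

### 1.5 Insight: free entropy should be smoothed, and whitening undone

Our algorithm uses the gradient of the free entropy, with two changes.

First, it smooths each eigenvalue at a scale set by its nearest neighbours. The unsmoothed criterion can fail badly. If $s\ge3$ and $N\equiv2 \pmod 4$, some nontrivial combination of any $s$ real symmetric matrices has a double eigenvalue (Lax, 1982), and there the empirical free entropy is $-\infty$.

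Second, it does not force its outputs to be orthogonal. The sources have normalized inner products of order $1/N$, so whitening followed by a rotation cannot make all leakages $o(1/N)$. Cardoso (1994) noted the corresponding obstruction in ICA.

### 1.6 Discussion: How does this relate to earlier work?

Free Fisher information and its Cramér–Rao inequality are due to Voiculescu (1993), and the rectangular theory to Benaych-Georges (2009a,b). Shiber (2006) and Jekel (2018) relate it to classical Fisher information for matrix models with a fixed potential. Chhaibi et al. (2023) prove a parametric Cramér–Rao bound for free deconvolution. Gupta et al. (2022) show that a smoothed Fisher information governs scalar location estimation with a known density. We know of no earlier minimax bound, limit law or efficient estimator for FCA.

Several of our tools are borrowed:

- The pairwise Newton step comes from ICA (Pham and Garat, 1997).
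- The initialization adapts the Hessian method of Yeredor (2000) and Goyal et al. (2014).
- Nearest-neighbour bandwidths go back to Breiman et al. (1977). Ledoit and Wolf (2020) use Hilbert transforms of spectral kernel estimates.
- The prior in the lower bound is built from Sutherland ground states (Olshanetsky and Perelomov, 1983).
- The central limit argument is that of Meckes (2009).

### 1.7 Organization

Section 2 states the results and algorithms. Section 3 gives examples and Section 4 lists open problems. Appendix A collects background, and Appendices B and C contain the proofs.

## 2 Main result: The exact accuracy of FCA

### 2.1 Setup and assumptions

Fix $s\ge2$ and let $N\to\infty$. Below, the $D_i$ are deterministic elements of a matrix space $\mathbb V$, and the $U_i,V_i$ are independent Haar orthogonal matrices.

**The self-adjoint setting (S).** The space $\mathbb V$ consists of the real symmetric $N\times N$ matrices of trace zero, $X_i=U_iD_iU_i^T$, and $c=1$. The *spectral points* of a matrix are its $N$ eigenvalues. Traces can always be removed, since centering commutes with (1).

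**The rectangular setting (R).** Here $\mathbb V=\mathbb R^{N\times M}$ with $c=N/M\in(0,1)$ fixed, and $X_i=U_iD_iV_i^T$. The spectral points are the $2N$ numbers $\pm\lambda_a$, where the $\lambda_a$ are the singular values.

In both settings let $d=\dim\mathbb V$, $\langle X,Y\rangle=N^{-1}\operatorname{Tr}XY^T$ and $\|X\|_2^2=\langle X,X\rangle$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\mu_X$ be the empirical law of the spectral points of $X$.

For a law $\mu$ with density $\rho$, define $\Phi(\mu)$ as in Table 1. If $\mu$ has no density, put $\Phi(\mu)=\infty$. Let $\mu^{G}$ be the law with density

$$\frac1{2\pi c}\sqrt{\big(2(1+c)-x^2-(1-c)^2x^{-2}\big)_+}.$$

This is the limiting law of a Gaussian matrix. In (S) it is the semicircle law.

**Assumption 1.** The norms $\|D_i\|$ are bounded, and $\mu_{D_i}$ converges weakly to a law $\mu_i$ with mean $0$ and variance $1$. At most one $\mu_i$ equals $\mu^G$. In (R), the $\mu_i$ have no atoms.

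The condition on $\mu^G$ is the identifiability condition of Wu and Nadakuditi.

**Definition 2 (Unmixing error).** Given an estimate $\widehat W$ of $A^{-1}$, write
$$\widehat WA=P\Sigma(I+\Delta),$$
where $P$ is a permutation matrix, $\Sigma$ is invertible and diagonal, $\Delta_{ii}=0$ and $|\Delta_{ij}|\le 1/2$. This factorization is unique if it exists. If it does not exist, set $\Delta_{ij}=\infty$.

Thus, up to order and scale, the $i$-th output is $X_i+\sum_{j\ne i}\Delta_{ij}X_j$.

Fix a sufficiently large absolute constant $C_0$ and put

$$\epsilon=(\log N)^{-C_0},\qquad k=\lceil\epsilon^{-12}\rceil,\qquad n=\lceil(\log N)^2\rceil .$$

**Definition 3 (Histograms).** A histogram $\mathcal H$ consists of disjoint intervals $I_b$ of lengths $\ell_b\ge2^{-n}$, together with integers $m_b\ge k$ that sum to $N$.

In (S), $\mathcal C(\mathcal H)$ is the set of $D\in\mathbb V$ for which some translate $D+aI$ has exactly $m_b$ eigenvalues in each $I_b$, and
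$$\Phi(\mathcal H)=\frac{4\pi^2}{3N^3}\sum_b\frac{m_b^3}{\ell_b^2}.$$

In (R), $I_b\subset[0,\infty)$ has right endpoint $u_b$. The set $\mathcal C(\mathcal H)$ consists of the $D$ with exactly $m_b$ singular values in each $I_b$, and
$$\Phi(\mathcal H)=\frac{\pi^2c^2}{3N^3}\sum_b\frac{m_b^3}{\ell_b^2}+\frac{(1-c)^2}{N}\sum_b\frac{m_b}{u_b^2}.$$

Histograms $\mathcal H_1,\dots,\mathcal H_s$ depending on $N$ are *admissible* if their bins stay in a bounded set, $\max_b\ell_b\to0$, and their step densities (symmetrized in (R)) converge weakly to laws $\mu_i$ as in Assumption 1.

For admissible histograms, define $v_{ij}$ by (2) with $\Phi_i=\Phi(\mathcal H_i)$. For $i\ne j$ and $T>0$, the truncated normalized risk of an estimator is

$$\mathcal R_{ij}^T(\widehat W)=\sup_{A}\ \sup_{D_l\in\mathcal C(\mathcal H_l),\ l\le s}\ \mathbb E\min\{T,\ \Delta_{ij}^2/v_{ij}\}.$$

### 2.2 A lower bound for every estimator

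**Theorem 4 (Information bound).** For admissible histograms, $i\neq j$ and $T>0$,
$$\liminf_{N\to\infty}\ \inf_{\widehat W}\ \mathcal R^T_{ij}(\widehat W)\ \ge\ \frac{T}{T+4\pi^2}.$$
The infimum is over all estimators, including randomized ones and ones that know the histograms.

### 2.3 An efficient FCA algorithm

Let $X\in\mathbb V$ and let $\tau>0$, which we call the *floor*. Let $r(x)$ be the distance from $x\in\mathbb R$ to the $k$-th nearest spectral point of $X$, counted with multiplicity. Put

$$\eta(x)=\tau+\epsilon\,r(x),\qquad z(x)=x+2\mathrm i\,\eta(x),\qquad \nu=2c\,\mu_X+(1-c)\delta_0,$$

$$g(z)=\int\frac{d\mu_X(y)}{y-z},\qquad Q(z)=g(z)\Big(c\,g(z)-\frac{1-c}{z}\Big),$$

and define

$$f(y)=\int\operatorname{Re}\frac{1}{y-z(x)}\,d\nu(x),\qquad \phi_\tau(X)=-\int\operatorname{Re}Q(z(x))\,d\nu(x). \tag{3}$$

The *score* $F_\tau(X)$ is obtained by applying $f$ to the eigenvalues of $X$ in (S), or to its singular values in (R), where $f$ is odd. It is a smoothed gradient of the free entropy, and $\phi_\tau(X)$ is a smoothed free Fisher information.

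> **Algorithm 1 (Initialization)**
>
> 1. Whiten: $Y=\Gamma_Z^{-1/2}Z$, where $(\Gamma_Z)_{ij}=\langle Z_i,Z_j\rangle$.
> 2. For $\mathbf w\in\mathbb R^s$, let $\kappa_r(\mathbf w)$ be the $r$-th free cumulant of the spectral law of $\sum_i w_iY_i$. In (R), use rectangular cumulants with ratio $c$.
> 3. Draw $\mathbf w\sim\mathcal N(0,I_s)$, and let $H_m$ be the Hessian of $\kappa_3+\dots+\kappa_m$ at $\mathbf w$.
> 4. Take the first $m\in[3,\log\log N]$ for which the eigenvalues of $H_m$ are $1/\log N$ apart. Let $O$ be its orthogonal matrix of eigenvectors.
> 5. **return** $\widehat X=O^TY$.

> **Algorithm 2 (Efficient FCA)**
>
> 1. Compute $\widehat X_1,\dots,\widehat X_s$ by Algorithm 1.
> 2. For $m=0,1,\dots,n$, set $\tau=2^{-m}\epsilon$ and do steps 3–5.
> 3. Compute $\hat\phi_i=\phi_\tau(\widehat X_i)$ and $T_{ij}=\langle F_\tau(\widehat X_i),\widehat X_j\rangle$.
> 4. For $i\neq j$, set $\widehat B_{ij}=(\hat\phi_jT_{ij}-T_{ji})/(\hat\phi_i\hat\phi_j-1)$.
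> 5. Simultaneously replace each $\widehat X_i$ by $\widehat X_i-\sum_{j\ne i}\widehat B_{ij}\widehat X_j$, rescaled so that $\|\widehat X_i\|_2=1$.
> 6. **return** the matrix $\widehat W$ with $\widehat X=\widehat WZ$.

If a step is undefined, the output is arbitrary. The loop uses $O(s\log^2N)$ spectral decompositions.

**Theorem 5 (Efficiency).** Let Assumption 1 hold, and let $A$ be any invertible matrix, possibly depending on $N$. Let $\phi_i=\phi_\tau(D_i/\|D_i\|_2)$ at the last floor $\tau=2^{-n}\epsilon$.

(a) For the output of Algorithm 2, the array
$$\Big(\sqrt{d\,(\phi_i-1/\phi_j)}\ \Delta_{ij}\Big)_{i\ne j}$$
is tight. Each of its limits in law is centered Gaussian with all variances at most $1$.

(b) We have $\liminf\phi_i\ge\Phi(\mu_i)$. Moreover $\phi_i\ge(1-o(1))\Phi(\mathcal H)$, uniformly over all histograms $\mathcal H$ with $D_i\in\mathcal C(\mathcal H)$.

**Corollary 6 (Exact minimax risk).** For all admissible histograms and all $i\ne j$, Algorithm 2 satisfies $\limsup_N\mathcal R_{ij}^T\le1$ for every $T$. Hence
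$$\lim_{T\to\infty}\liminf_{N\to\infty}\inf_{\widehat W}\mathcal R^T_{ij}=\lim_{T\to\infty}\limsup_{N\to\infty}\inf_{\widehat W}\mathcal R^T_{ij}=1 .$$

*Proof.* Choose $A$ and $D_l\in\mathcal C(\mathcal H_l)$ within $1/N$ of the supremum defining the risk. They satisfy Assumption 1. By (5) below, $\liminf\Phi_i\Phi_j>1$. So Theorem 5(b) gives $d(\phi_i-1/\phi_j)\ge(1-o(1))/v_{ij}$. The loss is bounded and continuous, so Theorem 5(a) gives the upper bound. Theorem 4 gives the lower bound. ∎

**Remark 7 (The macroscopic case).** For any laws as in Assumption 1 there are admissible histograms with $\Phi(\mathcal H_i)\to\Phi(\mu_i)$. Indeed, discretize $\mu_i$ on a grid whose mesh tends to zero slowly, discard the null cells, and use Jensen's inequality and (5). So when the $\Phi(\mu_i)$ are finite, (2) with $\Phi_i=\Phi(\mu_i)$ is the efficiency bound for spectra with these limits.

## 3 Examples

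### 3.1 Unmixing a Wigner matrix from a Wishart matrix

In their Section 3.1, Wu and Nadakuditi mix a Wigner matrix with a Wishart matrix of ratio $1/2$, at $N=800$. After standardization $\Phi_1=1$ and $\Phi_2=2$, so $v_{12}=2/d$ and $v_{21}=1/d$.

Their sources have variances $1$ and $1/2$. In those units, formula (2) gives the root-mean-square error $\sqrt{4.5/d}\approx3.7\times10^{-3}$. They report mean errors of $8.67\times10^{-3}$ for free kurtosis and $6.44\times10^{-3}$ for free entropy.

### 3.2 Power-law spectra

Let the spectrum of source 1 be proportional to $(a/N)^\alpha$, $a=1,\dots,N$, before centering. Use bins of about $k$ consecutive values, so that $\ell_b\asymp b^{\alpha-1}(k/N)^\alpha$ and $u_b\asymp(bk/N)^\alpha$. Then

$$\Phi_1\asymp(N/k)^{2\alpha-3}\ \text{ in (S) for }\alpha>3/2,\qquad \Phi_1\asymp(N/k)^{2\alpha-1}\ \text{ in (R) for }\alpha>1/2 .$$

This gives the last row of Table 1.

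The rectangular benchmark of Wu and Nadakuditi mixes a source with $\alpha=4$ and Gaussian noise. The optimal leakage of noise into that source is $N^{-9/2}$ up to logarithms. The leakage in the other direction remains of order $1/N$. Their structured source is deterministic, which is harmless because Algorithm 2 is invariant under a common rotation of its inputs.

### 3.3 Cantor spectra

In (S), let $N=2^J$ and place one eigenvalue in each interval of generation $J$ of the middle-thirds Cantor set. Bins of generation $j$ give $\Phi_1\asymp(9/4)^j$. With $2^j\asymp N/k$, the optimal error is $N^{-\log3/\log2}$ up to logarithms.

## 4 Conclusions and Open Problems

Free Fisher information is the exact measure of how well invariant matrices can be unmixed, and this remains true almost down to the scale of individual eigenvalues.

### 4.1 Open Problem: Practical tuning

We have not optimized the powers of $\log N$ in $k$ and $\epsilon$, and we have run no simulations. Good choices at moderate $N$ remain to be found, as does the minimax risk when bins hold a bounded number of eigenvalues.

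### 4.2 Open Problem: More general sources

The theorems do not cover unbounded spectra, square non-symmetric sources, or atoms in (R). It would also be valuable to know how much of (2) survives when the singular vectors are only approximately isotropic, as they are for natural images.

## Appendix A. What do we need to know about invariant matrices?

Constants $C$ may depend on $s$, $c$, $C_0$, the laws $\mu_i$ and the norm bound. We write $a\preceq b$, or $a=\tilde O(b)$, if $|a|\le(\log N)^{C_1}b$ for large $N$, where $C_1$ is an absolute constant **that does not depend on $C_0$**. We write $\mathcal L$ for the Laplacian.

The laws of the sources do not change if $U_i,V_i$ are Haar on the special orthogonal groups, so we assume that they are.

**A.1 Schur orthogonality.** The group acts absolutely irreducibly on $\mathbb V$. Let $X,X'$ be the images of $D,D'\in\mathbb V$ under the same Haar rotation. Then $\mathbb EX=0$ and

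$$\mathbb E\langle Y,X\rangle\langle Y',X'\rangle=\langle Y,Y'\rangle\langle D,D'\rangle/d\qquad(Y,Y'\in\mathbb V).$$

All the functions $\langle Y,X\rangle$ are eigenfunctions of the group Laplacian with one common eigenvalue.

**A.2 Concentration.** In the Frobenius metric, our product of special orthogonal groups has Ricci curvature at least $(N-2)/4$. It therefore satisfies a logarithmic Sobolev inequality with constant $C/N$. By Aida and Stroock (1994), for smooth $\psi$ and $a\ge2$,

$$\|\psi-\mathbb E\psi\|_{L^a}\le C\sqrt{a/N}\ \big\||\nabla\psi|\big\|_{L^a}. \tag{4}$$

In particular, $\|\langle Y,X_j\rangle\|_{L^a}\le C\sqrt a\,\|Y\|_2/N$ for deterministic $Y$.

**A.3 The free Cramér–Rao inequality.** At each $x$, the density of $\mu^G$ is the unique minimizer over $t\ge0$ of
$$\tfrac{4\pi^2c^2}{3}t^3+\big((1-c)^2x^{-2}+x^2-2(1+c)\big)t .$$
Also $\Phi(\mu^G)=1$. Integrating in $x$ shows that $\Phi(\mu)>1$ for every other law with second moment $1$.

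The functionals $\int\rho^3$ and $\int x^{-2}d\mu$ are weakly lower semicontinuous. So admissible histograms satisfy

$$\liminf\Phi(\mathcal H_i)\ge\Phi(\mu_i)\ge 1,\qquad \liminf\Phi(\mathcal H_i)\Phi(\mathcal H_j)>1\quad(i\ne j). \tag{5}$$

**A.4 Asymptotic freeness with a rate.** The normalized trace of a fixed word in the sources equals the value that freeness predicts from the $\mu_{X_i}$, up to $O_P(1/N)$.

To see this, note first that its standard deviation is $O(1/N)$ by (4). By the Weingarten formula, its mean is a polynomial in the moments of the $\mu_{X_i}$ whose coefficients are rational functions of $N$. Asymptotic freeness says that these coefficients converge to those of the free prediction (Collins and Śniady, 2006; Benaych-Georges, 2009a). A convergent rational function converges at rate $O(1/N)$.

## Appendix B. Proof of Theorem 4

### B.1 A least favourable ensemble

**Proposition 8.** Let $\mathcal H$ be one of a family of admissible histograms. There is a rotation-invariant probability density $\psi^2$ on $\mathbb V$, carried by $\mathcal C(\mathcal H)$, such that $\psi\in H^1(\mathbb V)$ and
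$$4\int\|\nabla\psi\|_F^2\le(1+o(1))\,d^2\,\Phi(\mathcal H)/N .$$
The gradient is taken in the Frobenius metric.

*Proof.* **One bin.** On $(0,\pi)^m$, with $\beta=1+\sqrt m$, let
$$\varphi(\omega)=\prod_{a<a'}|\cos\omega_a-\cos\omega_{a'}|^{1/2}\prod_a\sin^\beta\omega_a .$$
Off the diagonals, this Sutherland ground state satisfies

$$-\frac{\mathcal L\varphi}{\varphi}=\sum_{j=0}^{m-1}\Big(\beta+\frac j2\Big)^2-\sum_a\frac{\beta(\beta-1)}{\sin^2\omega_a}+\frac1{16}\sum_{a\ne a'}\Big(\sin^{-2}\frac{\omega_a-\omega_{a'}}2+\sin^{-2}\frac{\omega_a+\omega_{a'}}2\Big).$$

This can be checked by differentiating $\log\varphi$. With $x_a=\cos\omega_a$, the three-body terms are constant because the cyclic sum of $(1-x_1^2)/((x_1-x_2)(x_1-x_3))$ is $-1$.

The function $\sin^{-2}$ is convex on $(0,\pi)$ and $\beta(\beta-1)\ge m$. So the negative sum absorbs the terms containing $\omega_a+\omega_{a'}$. Using also $\sin^{-2}u\le u^{-2}+1$ for $|u|\le\pi/2$, we get

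$$-\frac{\mathcal L\varphi}{\varphi}\le\frac{m^3}{12}\big(1+Cm^{-1/2}\big)+\frac14\sum_{a\ne a'}(\omega_a-\omega_{a'})^{-2}. \tag{6}$$

**All bins.** Choose closed intervals $I_b'$ of lengths $\ell_b'$ in the interiors of the $I_b$, as follows.

- In (S), take $\ell_b'=(1-1/k)\ell_b$.
- In (R), let $\delta=(\max_bm_b/N)^{1/2}$, which tends to $0$ because the limit law has no atoms. Take $I_b'\subset[(1-\delta)u_b,u_b]$ with $\ell_b'=(1-1/k)\min(\ell_b,\delta u_b)$.

Let $\varphi_b$ be the function $\varphi$ with $m=m_b$, transported affinely to $I_b'$. In (S) we work for now on all symmetric matrices and put $M=N$.

The Jacobian of the spectral decomposition is $\mathcal V=\prod_{a<a'}|\lambda_a-\lambda_{a'}|$ in (S), and $\mathcal V=\prod_{a<a'}|\lambda_a^2-\lambda_{a'}^2|\prod_a\lambda_a^{M-N}$ in (R). Let $\mathcal O$ be the open set of matrices with $m_b$ of the $\lambda_a$ interior to each $I_b'$. Define
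$$\psi=\text{const}\cdot\mathcal V^{-1/2}\prod_b\varphi_b\ \text{ on }\mathcal O,\qquad\psi=0\ \text{ elsewhere}.$$
Within each bin the zeros of $\varphi_b$ cancel those of $\mathcal V^{1/2}$, and different bins are separated. So $\psi$ is continuous, and it is smooth and positive on $\mathcal O$.

On invariant functions the matrix Laplacian is $\mathcal V^{-1}\sum_a\partial_a\mathcal V\partial_a$. Hence
$$\frac{\mathcal L\psi}{\psi}=\sum_b\frac{\mathcal L_\lambda\varphi_b}{\varphi_b}-\frac{\mathcal L_\lambda\mathcal V^{1/2}}{\mathcal V^{1/2}}.$$
In (S) the last quotient equals $-\frac14\sum_{a\ne a'}(\lambda_a-\lambda_{a'})^{-2}$. In (R) it has the additional terms
$$-\tfrac14\sum_{a\ne a'}(\lambda_a+\lambda_{a'})^{-2}+\tfrac14(M-N)(M-N-2)\sum_a\lambda_a^{-2}.$$
In both cases it cancels the singular part of (6). Therefore, on $\mathcal O$,

$$-4\frac{\mathcal L\psi}{\psi}\le(1+o(1))\frac{\pi^2}{3}\sum_b\frac{m_b^3}{\ell_b'^2}+(M-N)^2\sum_a\lambda_a^{-2}\le(1+o(1))\frac{d^2\Phi(\mathcal H)}N .$$

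The term with $M-N$ is absent in (S). In (R), the last step uses $m_b^3/(\delta u_b)^2\le\delta^2N^2m_b/u_b^2$.

Multiply by $\psi\,(\psi-t)_+$, integrate by parts, and let $t\downarrow0$. This shows that $\psi\in H^1$ and gives the stated bound. In (S), finally pass to the marginal law of the traceless part, which cannot increase the Fisher information. ∎

### B.2 The least favourable direction

Draw the sources independently from the densities $\psi_l^2$ of Proposition 8. This amounts to a prior on $D_l\in\mathcal C(\mathcal H_l)$.

Let $H$ be the $s\times s$ matrix whose only nonzero entries are $H_{ij}=1$ and $H_{ji}=-1/\Phi_j$. Take $A=e^{-tH}$. Since $\det A=1$, the data have density $\prod_l\psi_l^2((e^{tH}Z)_l)$. The $\psi_l$ lie in $H^1$ and have compact support, so the square root of this density is continuously differentiable in $t$ in $L^2$. With $S_l=2\nabla\psi_l/\psi_l$, the score for $t$ is
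$$\operatorname{Tr}S_iX_j^T-\Phi_j^{-1}\operatorname{Tr}S_jX_i^T .$$

We have $\|X_j\|_F^2=(1+o(1))N$. So A.1 and Proposition 8 give $\mathbb E(\operatorname{Tr}S_iX_j^T)^2\le(1+o(1))d\Phi_i$, and likewise with $i$ and $j$ exchanged. Integration by parts gives $\mathbb E[S_l\otimes X_l]=-\mathrm{Id}_{\mathbb V}$, so the two traces have covariance $d$. By (5), the Fisher information for $t$ is therefore at most
$$d\big[(1+o(1))(\Phi_i+\Phi_j^{-1})-2\Phi_j^{-1}\big]=(1+o(1))/v_{ij}.$$

Let $a=\frac12\sqrt{Tv_{ij}}$. Give $t$ the density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. The van Trees inequality (Gill and Levit, 1995) bounds the mean squared error below by the reciprocal of the sum of the two informations. So every estimator $\hat t$ satisfies

$$\mathbb E(\hat t-t)^2/v_{ij}\ge T/(T+4\pi^2)-o(1). \tag{7}$$

Now let $\widehat W$ be any estimator. Note that $a\to0$. So for large $N$, whenever $\Delta$ is finite, the row of $\widehat W$ assigned to source $i$ is the unique row $\hat w$ whose largest entry in absolute value lies in column $i$. In that case
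$$\Delta_{ij}=\big(\hat w_j/\hat w_i-t+O(t^2)\big)(1+O(t)).$$
Let $\hat t$ be $\hat w_j/\hat w_i$ clipped to $[-a,a]$, or $0$ if there is no unique such row. Since $(\hat t-t)^2\le Tv_{ij}$, in all cases
$$\min\{T,\Delta_{ij}^2/v_{ij}\}\ge(\hat t-t)^2/v_{ij}-o(1).$$
The theorem follows from (7). ∎

## Appendix C. Proof of Theorem 5

We rescale the sources so that $\|X_i\|_2=1$. This changes $\Delta_{ij}$ and the bins by factors $1+o(1)$.

In C.1 and C.2, $X\in\mathbb V$ is any matrix with $\|X\|_2=1$ and $\|X\|\le C$ whose law $\mu=\mu_X$ converges to one of the $\mu_i$. All estimates are uniform in the floor $\tau\in[2^{-n}\epsilon,\epsilon]$. Write $F=F_\tau(X)$ and $\phi=\phi_\tau(X)$, and set

$$h(x)=\int\frac{d\mu(y)}{|y-z(x)|},\qquad\Theta_0=\int h^2d\mu,\qquad y_0=2\eta(0),\qquad\Psi=\int\frac{d\mu(x)}{x^2+y_0^2}.$$

Let $\Theta=\Theta_0$ in (S) and $\Theta=\Theta_0+\Psi$ in (R). The function $\eta$ is $\epsilon$-Lipschitz, and $\eta\le C\epsilon$ on bounded sets.

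### C.1 The smoothed score

**Lemma 9.**

(a) $\phi\le C\Theta$ and $\Theta\preceq\phi$.

(b) $\|F\|_2^2\le(1+o(1))\phi$ and $\langle F,X\rangle=1+\tilde O(\epsilon\sqrt\phi)$.

(c) $\liminf_N\inf_\tau\phi\ge\Phi(\mu_i)$.

(d) At the last floor, $\phi\ge(1-o(1))\Phi(\mathcal H)$ whenever a multiple $(1+o(1))X$ lies in $\mathcal C(\mathcal H)$.

*Proof.* Let $f_0$ and $\phi_0$ be defined by (3), for the same $\mu$, with $c$ replaced by $1$.

**Step 1: an exact identity.** Put
$$w(x,y)=x-y+\mathrm i(\eta(x)+\eta(y)),\qquad G(\zeta)=\int\frac{d\mu(y)}{\zeta-y+\mathrm i\eta(y)},$$
and let $G_x=G(x+\mathrm i\eta(x))=\int w^{-1}d\mu(y)$. By the Lipschitz property, both $z(x)-y$ and $x-\overline{z(y)}$ equal $(1+O(\epsilon))w$. Hence

$$g(z(x))=-G_x+O(\epsilon h(x)),\qquad f_0(x)=2\operatorname{Re}G_x+O(\epsilon h(x)). \tag{8}$$

On $\mathbb R$ write $G=u-\mathrm i\pi\rho$. Then $\rho$ is the $\mu$-mixture of the Cauchy densities with center $y$ and width $\eta(y)$. Let $\mathcal I=\frac{4\pi^2}3\int\rho^3$.

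Contour integration gives $\int_{\mathbb R}G^3=0$, and the imaginary part of this identity is $4\int u^2\rho=\mathcal I$. The Poisson formula and Jensen's inequality now give
$$-2\int\operatorname{Re}G_x^2\,d\mu=-2\int(u^2-\pi^2\rho^2)\rho=\mathcal I,\qquad\int(2\operatorname{Re}G_x)^2d\mu\le\mathcal I.$$
By (8),

$$\phi_0=\mathcal I+O(\epsilon\Theta_0),\qquad\int f_0^2\,d\mu\le\mathcal I+O(\epsilon\Theta_0),\qquad\mathcal I\le C\Theta_0. \tag{9}$$

**Step 2: $\Theta_0\preceq\mathcal I$.** If $|w|\le t<2|w|$, then $1/|w|\le8|\operatorname{Im}(w+\mathrm it)^{-1}|$. All these imaginary parts have the same sign. So
$$h(x)\le C\sum_t|\operatorname{Im}G(x+\mathrm i\eta(x)+\mathrm it)|,$$
where $t$ runs over the $O(n)$ dyadic numbers in $[2\tau,C]$. Let $P_t$ be the Poisson kernel. By Jensen's and Hölder's inequalities, each term has squared $L^2(\mu)$ norm at most $\pi^2\int(P_t*\rho)^2\rho\le\pi^2\int\rho^3$. This proves the claim.

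Symmetrizing in $x$ and $y$, and using $(\operatorname{Im}w)^2/|w|^2\le C\epsilon/|w|$, we also get

$$\int xf_0\,d\mu=\iint\frac{(x-y)^2}{|w|^2}\,d\mu\,d\mu+O(\epsilon\sqrt{\Theta_0})=1+O(\epsilon\sqrt{\Theta_0}). \tag{10}$$

This proves (a) and (b) in (S).

**Step 3: the rectangular cross terms.** In (R) we have $f=cf_0+(1-c)f_1$ with $f_1(x)=x/(x^2+y_0^2)$. Since $g(\mathrm iy_0)=\mathrm iy_0\Psi$,
$$\phi=c^2\phi_0+(1-c)^2\Psi+c(1-c)\Big(y_0^2\Psi^2+2\int\operatorname{Re}\frac{g(z(x))}{z(x)}\,d\mu\Big).$$
The limit law has no atoms and $\operatorname{Im}w\le C\epsilon$. So
$$\alpha:=\sup_{|x|\le C}\int\frac{(\operatorname{Im}w)^2}{|w|^2}\,d\mu(y)\to0 .$$
It follows that $y_0^2\Psi\le C\alpha$ and $\operatorname{Im}g(z(x))\le C\alpha/\eta(x)$.

Let $[f_1](x,y)=-\operatorname{Re}\,((x-\mathrm iy_0)(y-\mathrm iy_0))^{-1}$ be the divided difference of $f_1$. Its double integral is $y_0^2\Psi^2$, and $2|[f_1]|\le(x^2+y_0^2)^{-1}+(y^2+y_0^2)^{-1}$. By (8) and symmetrization,
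$$\int f_0f_1\,d\mu=\iint[f_1]\Big(1-\frac{(\operatorname{Im}w)^2}{|w|^2}\Big)d\mu\,d\mu+O(\epsilon\Theta)=o(\Theta).$$
Next, $z(x)=(1+O(\epsilon))(x+\mathrm iy_0)$. Splitting $g$ and $1/z$ into real and imaginary parts and using (8) gives
$$2\int\operatorname{Re}(g/z)\,d\mu=-\int f_0f_1\,d\mu+O(\epsilon\Theta+\alpha\Psi)=o(\Theta).$$

The errors here are $O(\epsilon\Theta+\alpha\Psi)$. By Step 2 they are $o(\mathcal I+\Psi)$. Therefore

$$\phi=(1+o(1))\big(c^2\mathcal I+(1-c)^2\Psi\big). \tag{11}$$

We also have $\int f_1^2d\mu\le\Psi$ and $\int xf_1d\mu=1-y_0^2\Psi=1+O(\epsilon\sqrt\Psi)$. Together with (9) and (10), this proves (a) and (b) in (R). Formula (11) holds in (S) as well.

**Step 4: lower bounds.** Since $\eta\le C\epsilon$, the density $\rho$ converges weakly to $\mu_i$, and $y_0\to0$. So (c) follows from (11) and lower semicontinuity.

For (d), every spectral point in $I_b$ has $\eta\le C\epsilon\ell_b$. Let $\rho_b$ be the part of $\rho$ coming from these points. It has mass $(1-O(\sqrt\epsilon))\mu(I_b)$ within distance $\sqrt\epsilon\,\ell_b$ of $I_b$. Hölder's inequality gives $\int\rho_b^3\ge(1-o(1))\mu(I_b)^3/\ell_b^2$. Now use $\rho^3\ge\sum_b\rho_b^3$, including the reflected bins in (R).

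In (R) we also have $y_0\le C\epsilon u_b$ for every $b$. Hence $\Psi\ge(1-o(1))N^{-1}\sum_bm_b/u_b^2$. Then (11) gives (d). ∎

Parts (c) and (d) prove Theorem 5(b).

### C.2 Weighted resolvent bounds

For $Y\in\mathbb V$, let $\mathcal Y=Y$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$ in (S). In (R), let $\mathcal Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$ and $\operatorname{tr}=(2N)^{-1}\operatorname{Tr}$.

A *site* is a spectral point of $X$ or, in (R), the extra point $0$. For a site $x$ write $\eta=\eta(x)$, $z=z(x)$ and $R=(\mathcal X-z)^{-1}$. Then

$$\langle F,Y\rangle=\int\operatorname{Re}\operatorname{tr}(R\mathcal Y)\,d\nu(x). \tag{12}$$

Work in bases in which $X$ is diagonal, and let $|Y|_\infty$ be the largest absolute entry of $Y$. Define diagonal weights as follows.

- In (S), let $\Omega=\Omega_1=\Omega_2=|R|$.
- In (R), the blocks $R_{11}$ and $R_{22}$ have diagonal entries $z/(\lambda_a^2-z^2)$, with $\lambda_a=0$ for $a>N$. The block $R_{12}$ has diagonal entries $\lambda_a/(\lambda_a^2-z^2)$. Let $\Omega_1=|R_{11}|$, $\Omega_2=|R_{22}|+|z|^{-1}I$ and $\Omega=\Omega_1\oplus\Omega_2$.

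Put $p=N^{-1}\operatorname{Tr}\Omega_1$ and $q=N^{-1}\operatorname{Tr}\Omega_2$.

**Lemma 10.** At every site:

(a) $\|\Omega^{-1/2}R\,\Omega^{-1/2}\|\le2$ and $\|\Omega\|\le1/\eta$.

(b) $\|\Omega^{1/2}\mathcal Y\Omega^{1/2}\|_F\le2N\sqrt{pq}\,|Y|_\infty$.

(c) $|g(z)|\le p\le q$, $\ \int|y-z|^{-2}d\mu\le p/\eta$, and $N\eta p\ge\epsilon^{-10}/C$.

(d) $pq\le C\epsilon^{10}N\Theta$. Moreover $\int pq\,d\nu\le C\Theta$.

*Proof.* In (S), $p=q=h(x)$. In (R), the inequality $\lambda^2\le|z|^2+|\lambda^2-z^2|$ gives $|(R_{12})_{aa}|^2\le(\Omega_1)_{aa}(\Omega_2)_{aa}$. Also $2|z|\le|y-z|+|y+z|$, so
$$g(z)=\int\frac{z\,d\mu(y)}{y^2-z^2},\qquad p=\int\frac{|z|\,d\mu(y)}{|y-z||y+z|}\le h(x),\qquad p+\frac1{|z|}\le q\le p+\frac C{|z|}.$$
These facts give (a), (b) and the first claim in (c). The second claim in (c) follows from $\operatorname{Im}g(z)=2\eta\int|y-z|^{-2}d\mu$.

Let $y$ be one of the $k$ spectral points nearest to $x$. Then $|y-z|\le3\eta/\epsilon$ and $|y+z|\le4|z|/\epsilon$. So $N\eta p\ge k\epsilon^2/C$, which completes (c).

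For the same points $y$ we have $|z(y)-z|\le3\eta/\epsilon$, and so $h(y)\ge\epsilon h(x)/C$. Hence $h(x)^2\le CN\Theta_0/(k\epsilon^2)$. In (R), the $k$ points nearest to $0$ similarly give $y_0^{-2}\le CN\Psi/(k\epsilon^2)$.

In (R) we have $pq\le C(h(x)^2+(x^2+y_0^2)^{-1})$ at spectral sites. At the extra site, $p=y_0\Psi$ and $q\le C/y_0$, so $pq\le C\Psi$. This proves (d). ∎

### C.3 A good event

At a given floor, write
$$F_i=F_\tau(X_i),\qquad\phi_i=\phi_\tau(X_i),\qquad\zeta_{ij}=\langle F_i,X_j\rangle,\qquad\sigma_i=\frac1{N\sqrt{\phi_i}}.$$
By Lemma 9(c) and A.3, uniformly in the floor, $\sigma_i\le C/N$ and $\liminf\phi_i\phi_j>1$ for $i\ne j$.

**Lemma 11.** With probability $1-o(1)$, the following hold for every $i$, every floor used by the algorithm, every site of $X_i$ and all $j,l\ne i$. Entries are taken in the bases that diagonalize $X_i$.

(a) $|X_j|_\infty\preceq N^{-1/2}$, $\ \langle X_i,X_j\rangle\preceq1/N$, and $\zeta_{ij}\preceq\phi_i\sigma_i$.

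(b) $\operatorname{tr}(R^2\mathcal X_j)\preceq N^{-1}\sqrt{p/\eta^3}$.

(c) $\operatorname{tr}(R\mathcal X_lR\mathcal X_j)=\delta_{jl}Q(z)+\tilde O(\epsilon^{10}pq)$.

*Proof.* Condition on the rotations of $X_i$. There are $O(Nn)$ statements. By Markov's inequality and a union bound, it suffices to prove each of them in $L^a$ with $a=\log N$.

Parts (a) and (b) concern linear forms in $X_j$. They follow from A.2, Lemma 9(b) and the bound $\int|y-z|^{-4}d\mu\le p/\eta^3$.

The quantity in (c) is $\langle\mathcal T(X_l),X_j\rangle$, where $\mathcal T(Y)=RYR$ in (S) and $\mathcal T(Y)=R_{11}YR_{22}+R_{12}Y^TR_{12}$ in (R). Let
$$K=\|\Omega_1\|_F\|\Omega_2\|_F\le N\sqrt{pq}/\eta .$$
By A.1 the mean is zero for $j\ne l$. For $j=l$ it is

$$\frac{\frac12(\operatorname{Tr}R)^2+(\frac12-\frac1N)\operatorname{Tr}R^2}{d}\ \text{ in (S)},\qquad\frac{\operatorname{Tr}R_{11}\operatorname{Tr}R_{22}+\operatorname{Tr}R_{12}R_{12}^T}{d}\ \text{ in (R)}.$$

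Both expressions equal $Q(z)+O(K/N^2)$.

The gradient on the group has norm at most $CN^{-1}(\|\mathcal T(X_l)\|_F+\|\mathcal T(X_j)\|_F)$, and $\|\mathcal T(Y)\|_F\le2K|Y|_\infty$. By (4) and the $L^a$ bound on the entries, the fluctuation is $\tilde O(K/N^2)$. Finally $K/N^2\le pq/(N\eta p)\le C\epsilon^{10}pq$. ∎

Sections C.4 and C.5 are deterministic arguments on this event. In particular, the iterates may depend on the sources in any way.

### C.4 Linearization of the score

**Lemma 12.** Let $\widehat X_i=X_i+\sum_lB_{il}X_l$ satisfy $\|\widehat X_i\|_2=1$ and $e:=\max_l|B_{il}|\le\epsilon^{-2}\sigma_i$. Then $\phi_\tau(\widehat X_i)=(1+\tilde O(\epsilon))\phi_i$, and for $j\ne i$,
$$\langle F_\tau(\widehat X_i),X_j\rangle=\zeta_{ij}+\phi_iB_{ij}+\tilde O(\epsilon\,e\,\phi_i).$$

*Proof.* Let $E=\widehat X_i-X_i$. The normalization gives

$$2B_{ii}=-2\sum_{l\ne i}B_{il}\langle X_i,X_l\rangle-\|E\|_2^2\preceq\epsilon^{-2}e/N. \tag{13}$$

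Hence $|E|_\infty\preceq e/\sqrt N$. Fix a site of $X_i$. Lemmas 9(a), 10 and 11(a) give

$$\gamma:=\|\Omega^{1/2}\mathcal E\Omega^{1/2}\|_F\preceq e\sqrt{Npq}\preceq\epsilon^3,\qquad\|\Omega^{1/2}\mathcal X_j\Omega^{1/2}\|_F\preceq\sqrt{Npq}. \tag{14}$$

**Step 1: the sites barely move.** For $0\le t\le1$ let $R_t=(\mathcal X_i+t\mathcal E-z)^{-1}$. A Neumann series gives $\|\Omega^{-1/2}R_t\Omega^{-1/2}\|\le4$.

Let $(\lambda,u)$ be a normalized eigenpair of $\mathcal X_i+t\mathcal E$. Since $\operatorname{Im}R_t\ge2\eta|\lambda-z|^{-2}uu^T$, we have $|\Omega^{-1/2}u|^2\le2|\lambda-z|^2/\eta$. The ordered eigenvalues are piecewise analytic in $t$, and
$$|\dot\lambda|=|u^T\mathcal Eu|\le2\gamma|\lambda-z|^2/\eta .$$
So if $y$ is a spectral point of $X_i$ and $\hat y$ is the point of $\widehat X_i$ of the same rank, then

$$\big|(\hat y-z)^{-1}-(y-z)^{-1}\big|\le2\gamma/\eta. \tag{15}$$

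Taking $y=x$ gives $|\hat x-x|\le C\gamma\eta$. The extra site in (R) does not move at all.

If either $y$ or $\hat y$ lies within $10\eta/\epsilon$ of $z$, then (15) gives $|\hat y-y|\le C\gamma\eta/\epsilon^2=o(\eta)$. Since $r(x)\le\eta/\epsilon$, this applies to the $k$ points nearest to $x$, and then also to the $k$ perturbed points nearest to $\hat x$. So $r$ changes by at most $C\gamma\eta/\epsilon^2$. The perturbed spectral parameter is therefore

$$\hat z=z+\xi,\qquad|\xi|\le C\gamma\eta/\epsilon. \tag{16}$$

Apply the bound on $|\hat x-x|$ at the site $y$ itself. It gives $\hat y-y\preceq\epsilon^3\eta(y)\le\epsilon^3|y-z|$ for every spectral point $y$. Hence
$$\hat y-\hat z=(1+\tilde O(\epsilon))(y-z),\qquad\hat z=(1+\tilde O(\epsilon))z .$$
So $g$ changes by $\tilde O(\epsilon p)$ and $Q$ changes by $\tilde O(\epsilon pq)$. In (R), this uses the formula for $g$ in the proof of Lemma 10. Integrating against $\nu$ and using Lemmas 10(d) and 9(a) proves the first claim.

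**Step 2: expansion at one site.** Let $R'=(\mathcal X_i-\hat z)^{-1}$ and $\widehat R=(\mathcal X_i+\mathcal E-\hat z)^{-1}$. Then
$$\widehat R=R'-R'\mathcal ER'+R'\mathcal E\widehat R\mathcal ER'.$$
After multiplication by $\Omega^{-1/2}$ on both sides, $R'$ and $\widehat R$ have norm $O(1)$, and $R'-R$ has norm $O(|\xi|/\eta)$. So by (14) and (16),
$$\operatorname{tr}((\widehat R-R')\mathcal X_j)=-\operatorname{tr}(R\mathcal ER\mathcal X_j)+\tilde O(\epsilon\,e\,pq)=-B_{ij}Q(z)+\tilde O(\epsilon\,e\,pq).$$
The last step uses Lemma 11(c) for the terms of $E$ with $l\ne i$. By (13) and Lemma 10(b), the term $B_{ii}X_i$ contributes only $\tilde O(\epsilon^{-2}e\,pq/\sqrt N)$.

Taylor's formula gives
$$\operatorname{tr}((R'-R)\mathcal X_j)=\xi\operatorname{tr}(R^2\mathcal X_j)+O\Big(|\xi|^2|X_j|_\infty\int|y-z|^{-3}d\mu\Big).$$
By (14), (16) and Lemmas 10(c) and 11, the two terms are
$$\tilde O\Big(\frac{e\,pq}{\epsilon\sqrt{N\eta p}}\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{\gamma}{\epsilon^2}\,e\,pq\Big).$$
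Both are $\tilde O(\epsilon\,e\,pq)$. Altogether,
$$\operatorname{tr}(\widehat R\mathcal X_j)=\operatorname{tr}(R\mathcal X_j)-B_{ij}Q(z)+\tilde O(\epsilon\,e\,pq).$$
Take real parts and integrate against $\nu$. By (12), (3) and Lemmas 10(d) and 9(a), this is the second claim. ∎

### C.5 One round of Algorithm 2

**Lemma 13.** Suppose that at the start of a round $\widehat X=(I+B)X$ with $|B_{il}|\le\theta\sigma_i$ for all $i,l$, where $1\le\theta\le\epsilon^{-2}$. Then at the end of the round $\widehat X=(I+B^+)X$, where

$$B^+_{ij}=-\frac{\phi_j\zeta_{ij}-\zeta_{ji}}{\phi_i\phi_j-1}+\tilde O(\epsilon\theta\sigma_i)\qquad(i\ne j), \tag{17}$$

and $\max_l|B^+_{il}|\preceq(1+\epsilon\theta)\sigma_i$.

*Proof.* Write $\widehat F_i=F_\tau(\widehat X_i)$. For $j\neq i$,
$$T_{ij}=\langle\widehat F_i,X_j\rangle+B_{ji}\langle\widehat F_i,X_i\rangle+\sum_{l\ne i}B_{jl}\langle\widehat F_i,X_l\rangle .$$
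Lemma 9(b) applies to $\widehat X_i$, because $\|\widehat X_i-X_i\|\le C\epsilon^{-2}/N$. It gives $\langle\widehat F_i,X_i\rangle=1+\tilde O(\epsilon\sqrt{\phi_i})$. Lemmas 11(a) and 12 give $\langle\widehat F_i,X_l\rangle\preceq\theta\phi_i\sigma_i$ for $l\ne i$. Since $|B_{jl}|\le C\theta/N$, Lemma 12 yields
$$T_{ij}=\zeta_{ij}+\phi_iB_{ij}+B_{ji}+\tilde O(\epsilon\theta\phi_i\sigma_i).$$

Step 4 of the algorithm solves the pair of equations $\hat\phi_i\widehat B_{ij}+\widehat B_{ji}=T_{ij}$ and $\widehat B_{ij}+\hat\phi_j\widehat B_{ji}=T_{ji}$. Rescale the unknowns to $\widehat B_{ij}/\sigma_i$ and the right-hand sides to $T_{ij}/(\phi_i\sigma_i)$. The matrix of the system then has diagonal entries $1+\tilde O(\epsilon)$ and off-diagonal entries $(\phi_i\phi_j)^{-1/2}$. Its inverse is bounded, since $\liminf\phi_i\phi_j>1$.

Hence $B_{ij}-\widehat B_{ij}$ equals the right side of (17), and $\widehat B_{ij}\preceq\theta\sigma_i$. The products $\widehat B_{il}B_{lj}$ and the rescaling in step 5 contribute $\tilde O(\theta^2\sigma_i/N)$, which is absorbed in the error. The last claim follows from Lemma 11(a) and the identity in (13). ∎

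### C.6 Initialization

**Lemma 14.** Up to a permutation and signs, Algorithm 1 returns $(I+B)X$ with $B=O_P(\log N/N)$.

*Proof.* Let $\Gamma$ be the Gram matrix of the sources, so that $\Gamma=I+O_P(1/N)$. Then $Y=O'\Gamma^{-1/2}X$ for an orthogonal matrix $O'$. The vector $\mathbf w$ is rotation invariant and independent of the data, so we may take $O'=I$.

Free cumulants are homogeneous and additive over free summands. So by A.4, for each fixed $m$,
$$H_m=\operatorname{diag}\Big(\sum_{r=3}^mr(r-1)\,\kappa_r(\mu_{X_i})\,w_i^{r-2}\Big)_{i\le s}+O_P(1/N).$$
Among compactly supported laws with mean $0$ and variance $1$, only $\mu^G$ has all higher cumulants zero. Hence for some fixed $m_0$, all but at most one of the limiting diagonal polynomials are nonconstant. Their values at the independent Gaussians $w_i$ are almost surely distinct.

With probability $1-o(1)$, step 4 therefore selects some $m\le m_0$. The selected matrix has gaps at least $1/\log N$ and is within $O_P(1/N)$ of a diagonal matrix. So $O$ is within $O_P(\log N/N)$ of a signed permutation matrix. ∎

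### C.7 Proof of Theorem 5(a)

The loop of Algorithm 2 commutes with permutations and sign changes of the iterates, so we may ignore these.

**The iteration.** Let $\theta_m=\max\{1,\max_{i,l}|B_{il}|/\sigma_i\}$ at the start of round $m$, with $\sigma_i$ computed at the floor of that round.

At the first floor $\Theta\le C\epsilon^{-2}$. So Lemma 14 gives $\theta_0\preceq\epsilon^{-1}$ with probability $1-o(1)$.

Halving the floor multiplies $\Theta$ by at most $4$. By Lemmas 9(a) and 13, there is an absolute constant $C_1$ such that
$$\theta_{m+1}\le(\log N)^{C_1}(1+\epsilon\theta_m)\qquad\text{whenever }\theta_m\le\epsilon^{-2}.$$
If $C_0$ is large enough, induction gives $\theta_m\le2(\log N)^{C_1}+2^{-m}\theta_0\le\epsilon^{-2}$ for all $m\le n$. In particular $\theta_n\preceq1$. Applying (17) in the last round gives

$$\Delta_{ij}=-\frac{\phi_j\zeta_{ij}-\zeta_{ji}}{\phi_i\phi_j-1}+o_P(\sigma_i). \tag{18}$$

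**The variance.** Projecting $F_i$ onto $\mathbb V$ does not change $\zeta_{ij}$, so we assume that $F_i\in\mathbb V$. By A.1 and Lemma 9(b),
$$d\,\mathbb E\zeta_{ij}^2\le(1+o(1))\phi_i,\qquad d\,\mathbb E\zeta_{ij}\zeta_{ji}=\langle F_i,X_i\rangle\langle F_j,X_j\rangle=1+o(\sqrt{\phi_i\phi_j}).$$
So the main term of (18) is centered, and its variance is at most
$$\frac{\phi_j^2\phi_i-\phi_j+o(\phi_j^2\phi_i)}{d(\phi_i\phi_j-1)^2}=\frac{1+o(1)}{d(\phi_i-1/\phi_j)}.$$

**Normality.** Let $S=N\sum_{i\ne j}a_{ij}\zeta_{ij}/\sqrt{\phi_i}$, with bounded coefficients $a_{ij}$. By A.1, $\mathcal LS=-\Lambda S$ on the product group. By (4) with $a=2$, we have $\Lambda\ge N/C$.

Put $V=|\nabla S|^2/\Lambda$. Integration by parts gives
$$\mathbb EV=\mathbb ES^2,\qquad\frac d{dt}\mathbb Ee^{\mathrm itS}=-t\,\mathbb E[Ve^{\mathrm itS}].$$
The function $|\nabla S|^2$ is a bounded linear combination of traces of products of four matrices or their transposes. Two of the factors are sources, which have bounded operator norm. The other two have the form $F_l/\sqrt{\phi_l}$, with Frobenius norm $O(\sqrt N)$.

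So the gradient of $|\nabla S|^2$ has norm $O(N)$, and (4) gives $\operatorname{Var}V=O(1/N)$. Solving the differential equation yields
$$\mathbb Ee^{\mathrm itS}-e^{-t^2\mathbb ES^2/2}\to0 .$$
By the Cramér–Wold device and (18), every limit in law of the normalized error array is centered Gaussian with variances at most $1$. ∎
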